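# A SHORT PROOF THAT ENSEMBLING LOWERS SELECTIVE RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective classifier answers only when it is confident, and its *selective risk* is the error rate of the answers it gives. The paper *Selective Classifier Ensemble* shows, under three assumptions, that an averaged ensemble has a strictly lower selective risk than an individual model at every sufficiently small coverage. We give a short, self-contained proof under the same assumptions. The ensemble can have confidence close to one only if its members' probabilities for some class lie in a small cube. The volume of that cube shows that inputs on which the members differ are negligible among the ensemble's most confident answers. The two risk-coverage curves then have different limits at zero coverage, which proves the theorem.

## 1 INTRODUCTION

In many applications a wrong prediction costs more than no prediction. Selective classification addresses this by letting a model decline some inputs. The simplest rule, Softmax Response (SR), accepts an input when the largest predicted class probability reaches a threshold.

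Averaging the probabilities of several models usually improves this rule. Jensen's inequality does not explain the improvement, because the 0/1 loss is not convex and averaging changes which inputs are accepted. An explanation at low coverage is given by Theorem 2 of *Selective Classifier Ensemble*, which we cite as SCE. Its proof uses five lemmas and a proposition. It estimates the density of the ensemble's confidence, converts that estimate into conditional probabilities, and then matches the thresholds of the two models.

We show that both the density estimate and the threshold matching can be dropped. Our contributions are the following.

- We replace the analysis of the ensemble's density by one inclusion of events and the volume of a cube.
- We obtain the whole theorem by computing the limiting risk of each model separately. The comparison then holds even when the two models run at different small coverages.

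## 2 PROBLEM FORMULATION

Let $(X,Y)$ be a random labeled sample with $Y\in\{1,\dots,K\}$. An *SR model* maps $X$ to a probability vector $(\Pi^1,\dots,\Pi^K)$. It predicts the most probable class, with a fixed rule for ties, and its *confidence* is $C=\max_k\Pi^k$. Let $Err$ be the event that its prediction differs from $Y$.

At threshold $\tau$, the *coverage* and the *selective risk* are

$$\phi=\Pr(C\ge\tau),\qquad R(\phi)=\Pr(Err\mid C\ge\tau).$$

The function $\phi\mapsto R(\phi)$ is the *risk-coverage curve*.

## 3 RELATED WORK

We review the background and then identify what our argument takes from earlier work.

### 3.1 SELECTIVE CLASSIFICATION AND ENSEMBLES

El-Yaniv & Wiener (2010) study the trade-off between risk and coverage. Hendrycks & Gimpel (2017) and Geifman & El-Yaniv (2017) use the largest softmax output as a confidence score, and Lakshminarayanan et al. (2017) evaluate it for deep ensembles. Rahaman & Thiery (2021) show that averaging tends to make predictions less confident. Their subject is calibration, whereas we need the probability of very high confidence.

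### 3.2 SELECTIVE RISK OF ENSEMBLES

The theorem and its assumptions are due to SCE. So is the explanation that the ensemble gains by withholding confidence where its members differ. SCE also computes the individual model's limiting risk, in its equations (31)–(32). A tail bound of the same order as our Proposition 1 appears as its equation (44), where it is deduced from the density lemmas after the theorem has been proved. The difference in our argument is that we prove the tail bound directly and start from it, which removes the need for those lemmas.

Ding, Cao & Luo (2023) published a result of the same form, phrased in terms of "top-ambiguity" samples. We have not examined their proof, and our step-by-step comparison in Section 6 is with Appendix B of SCE.

## 4 THE ENSEMBLE

Take $M\ge2$ SR models, called *members*, and let $\Pi_m^k$ be the probability that member $m$ assigns to class $k$. Their *SR ensemble* is the SR model with

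$$\Pi_{\rm ens}^k=\frac1M\sum_{m=1}^M\Pi_m^k,\qquad C_{\rm ens}=\max_k\Pi_{\rm ens}^k.$$

Its error event is $Err_{\rm ens}$ and its risk-coverage curve is $R_{\rm ens}$.

## 5 THEORETICAL ANALYSIS

Section 5.1 gives the hypotheses of SCE, and Section 5.2 states the results. The complete proofs are in Appendix A.

### 5.1 ASSUMPTIONS

A sample is *definite* if all members output the same probability vector on it, and *ambiguous* otherwise. Call these events $D$ and $A$. The assumptions condition on both, so both have positive probability.

The *individual model* is any member or, more generally, any SR model that outputs the members' common vector on $D$. SCE uses this agreement in the proof of its Lemma 7 and in its equation (38), and Appendix B shows that it cannot be omitted. From now on, $C$, $Err$ and $R_{\rm ind}$ refer to the individual model.

**Assumption 1.** The limits

$$r_A=\lim_{\tau\to1^-}\Pr(Err\mid A,\,C\ge\tau),\qquad r_D=\lim_{\tau\to1^-}\Pr(Err\mid D,\,C\ge\tau)$$

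exist and satisfy $r_A>r_D$.

Thus confident answers are wrong more often on ambiguous samples than on definite ones.

**Assumption 2.** The confidence $C$ has conditional densities $p_C(\kappa\mid A)$ and $p_C(\kappa\mid D)$, and each tends to a positive real number as $\kappa\to1^-$.

Thus both kinds of sample contribute to the individual model's most confident answers.

**Assumption 3.** For each class $k$, the vector $(\Pi_1^k,\dots,\Pi_M^k)$ has a bounded density given $A$.

This expresses the diversity of the members. Let $B$ be a common bound for these $K$ densities.

### 5.2 ANALYSIS RESULTS

At threshold $1-t$, the individual model accepts a mass of order $t$ from each of $A$ and $D$. The ensemble accepts the same samples from $D$, but far fewer from $A$.

**Proposition 1.** *Under Assumption 3, for every $t>0$,*

$$\Pr(C_{\rm ens}\ge1-t\mid A)\le KB(Mt)^M.$$

Since $M\ge2$, this bound is $o(t)$. The ensemble's risk therefore tends to $r_D$, while the individual model's risk tends to a weighted average of $r_D$ and the larger number $r_A$. This gives the main theorem.

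**Theorem 2.** *Under Assumptions 1–3, there is $\phi_0\in(0,1)$ such that*

$$R_{\rm ens}(\phi')<R_{\rm ind}(\phi)\qquad\text{for all }\phi,\phi'\in(0,\phi_0).$$

The case $\phi'=\phi$ is Theorem 2 of SCE.

## 6 DISCUSSION

The table shows what replaces each part of the earlier proof.

| Step in SCE | Replacement |
|---|---|
| Convolution formula and iterated-integral estimate for the density of an average (Lemmas 5 and 3) | Volume of a cube |
| Density bound for a maximum (Lemma 4) | Union bound on events |
| Passage from densities to conditional probabilities by Bayes' and L'Hôpital's rules (Lemmas 6 and 7) | The two quotients (2) and (3) |
| Matching thresholds through preimages of coverage maps, and comparing risks along that matching (equations (35)–(41)) | Two distinct limits are eventually separated |

The proof also shows how little diversity is needed. Assumption 3 can be replaced by the weaker condition that just two members satisfy

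$$\Pr(\Pi_1^k\ge1-t,\ \Pi_2^k\ge1-t\mid A)=o(t)\qquad\text{for each }k.$$

The inclusion in Appendix A.1 still gives $\Pr(C_{\rm ens}\ge1-t\mid A)=o(t)$, so Appendix A.2 applies unchanged to all coverages attained by thresholds. This condition requires no joint density. It is a form of asymptotic independence in the sense of extreme-value theory (Sibuya, 1960).

As in SCE, the theorem concerns small coverage and relies on exact agreement on $D$.

## 7 CONCLUSION

A highly confident average requires every member to be highly confident in the same class. On ambiguous samples this is too rare to affect the ensemble's limiting risk, while such samples do raise the limiting risk of the individual model. A volume bound and two limits turn this observation into a complete proof.

## REFERENCES

*Selective Classifier Ensemble* (SCE). Manuscript, authors not listed.

Q. Ding, Y. Cao, and P. Luo. Top-ambiguity samples matter: Understanding why deep ensemble works in selective classification. *NeurIPS*, 2023.

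R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11:1605–1641, 2010.

Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

D. Hendrycks and K. Gimpel. A baseline for detecting misclassified and out-of-distribution examples in neural networks. *ICLR*, 2017.

B. Lakshminarayanan, A. Pritzel, and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.

R. Rahaman and A. H. Thiery. Uncertainty quantification and deep ensembles. *NeurIPS*, 2021. arXiv:2007.08792.

M. Sibuya. Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, 11:195–210, 1960.

## A PROOFS

For $t\ge0$, write

$$S_t=\{C\ge1-t\},\qquad T_t=\{C_{\rm ens}\ge1-t\}$$

for the acceptance events of the individual model and the ensemble. Both increase with $t$. All limits are taken as $t\to0^+$.

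### A.1 PROOF OF PROPOSITION 1

On $T_t$, some class $k$ satisfies $\sum_m(1-\Pi_m^k)\le Mt$. The summands are nonnegative, so each is at most $Mt$. Hence

$$T_t\subseteq\bigcup_{k=1}^K\big\{(\Pi_1^k,\dots,\Pi_M^k)\in[1-Mt,\,1]^M\big\}.$$

The cube has volume $(Mt)^M$, so each of these $K$ events has probability at most $B(Mt)^M$ given $A$. $\square$

### A.2 PROOF OF THEOREM 2

Integrating the densities of Assumption 2 over $[1-t,1]$ gives constants $a,d>0$ with

$$\Pr(A\cap S_t)=at+o(t),\qquad \Pr(D\cap S_t)=dt+o(t).\tag{1}$$

By Assumption 1, the error rates on these two events tend to $r_A$ and $r_D$. Therefore

$$\Pr(Err\mid S_t)=\frac{(ar_A+dr_D)\,t+o(t)}{(a+d)\,t+o(t)}\;\longrightarrow\;\frac{ar_A+dr_D}{a+d}>r_D.\tag{2}$$

On $D$, the ensemble accepts the same samples and makes the same errors as the individual model. On $A$, it accepts a mass $o(t)$, by Proposition 1 and $M\ge2$. Therefore

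$$\Pr(Err_{\rm ens}\mid T_t)=\frac{dr_D\,t+o(t)}{d\,t+o(t)}\;\longrightarrow\;r_D.\tag{3}$$

By (2) and (3), there is $\delta>0$ such that

$$\Pr(Err_{\rm ens}\mid T_s)<\Pr(Err\mid S_t)\qquad\text{for all }s,t\in(0,\delta).\tag{4}$$

Put $\phi_0=\Pr(D\cap S_\delta)=\Pr(D\cap T_\delta)$. This is positive by (1), and it is at most $\Pr(D)<1$. Both $S_\delta$ and $T_\delta$ have probability at least $\phi_0$. Both $S_0$ and $T_0$ are null, since the denominators in (2) and (3) tend to zero. So if $\phi=\Pr(S_t)$ and $\phi'=\Pr(T_s)$ lie in $(0,\phi_0)$, then $s,t\in(0,\delta)$, and (4) reads $R_{\rm ens}(\phi')<R_{\rm ind}(\phi)$. $\square$

**Remark (the curves are well defined).** Neither confidence has an atom. For $C$, and hence for $C_{\rm ens}$ on $D$, this follows from Assumption 2. On $A$, the equation $C_{\rm ens}=c$ places one of the $K$ vectors of Assumption 3 on a fixed hyperplane, which has probability zero. Thus every coverage in $(0,1)$ is attained, and strict and non-strict thresholds give the same curves. Two thresholds with the same coverage accept nested events of equal probability, so they give the same risk.

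## B AGREEMENT ON DEFINITE SAMPLES IS NECESSARY

The following example shows that "individual model" cannot mean a model unrelated to the ensemble. Let $K=M=2$. The input consists of a fair coin and two uniform variables $U_1,U_2$ on $(1/2,1)$, all independent.

- On heads, both members give class 1 probability $U_1$. The label is 2 with probability $0.9$, independently of $U_1,U_2$.
- On tails, member $m$ gives class 1 probability $U_m$. The label is 2.

Up to a null set, $D$ is the event of heads. Assumptions 1–3 hold for each member, with $r_D=0.9$, $r_A=1$ and $B=4$. The ensemble always predicts class 1, so its selective risk is at least $0.9$.

Now take an outside model with confidence $U_1$ that predicts class 2 on heads and class 1 on tails. It also satisfies Assumptions 1 and 2, with $r_D=0.1$ and $r_A=1$. Its selective risk is $0.55$ at every coverage, which is lower than the ensemble's.
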